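\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Es}{E_{\mathrm{stat}}}
\newcommand{\Ep}{E_{\mathrm{poly}}}

\begin{document}
\title{Statistical and Computational Limits of Nonparametric Detection of Anomalous Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $n$ sequences of $m$ i.i.d.\ samples, $s$ are drawn from an unknown density $q$ and the rest from an unknown density $p$. The anomalous sequences are to be identified. For bounded densities in dimension $d$ whose difference has smoothness $\beta$ and $L^2$ norm at least $\eps$, the minimax sample size is shown to be
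\[
m\asymp \eps^{-2}\log n+\eps^{-2-d/(2\beta)}\sqrt{(\log n)/s}
\]
for all $\beta>0$ and $1\le s<n/2$. Anomalous sequences therefore help to reveal one another, by a factor of up to $\sqrt s$. It is then shown that this gain meets a computational barrier. Under the planted clique conjecture, for every $\beta$ and $d$ and an explicit polynomial range of $s$, no polynomial-time test improves by a polynomial factor on comparing one sequence at a time with the rest through the maximum mean discrepancy. For $s\gg\sqrt n$, a polynomial-time test is constructed that gains a factor of up to $s/\sqrt n$, apart from logarithms. Under a bipartite form of the conjecture, this test has the optimal exponent for all polynomially growing $s$ when $\beta\ge d/2$. The tests adapt to $s$, $\beta$ and $\eps$.
\end{abstract}
{\bf Key words:} Anomalous hypothesis testing, maximum mean discrepancy (MMD), minimax sample complexity, planted clique.

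\section{Introduction}

In this paper, we study how long $n$ data sequences must be in order to identify the $s$ anomalous ones among them. Every sequence has $m$ independent samples. Typical sequences follow $p$, anomalous sequences follow $q$, and neither distribution is known. The model describes, for example, a search for vacant radio channels, or for machines that share a fault.

Zou, Liang, Poor and Shi \cite{Zou} treated this problem for continuous distributions. Their test compares each sequence with the union of the others through the maximum mean discrepancy (MMD) \cite{Gretton}. For a fixed pair $(p,q)$ and known $s$, they showed that a sample size of order $\log n$ is sufficient, and that this order is necessary when $s$ is bounded.

Fixing $(p,q)$ moves the nonparametric difficulty of the problem into the constant. A test has to learn \emph{in which way} $q$ differs from $p$, and for subtle anomalies this is the dominant cost. Two questions remain. What is the optimal sample size when this cost is counted? Can a test of low complexity attain it?

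Both answers depend on a feature that has no counterpart in two-sample testing. Since the anomalous sequences share one distribution, they can share the cost of learning it. To pool them, however, a test must first find them. We show that exhaustive search overcomes this circularity, and that for moderate $s$ an efficient way of doing so would solve the planted clique problem.

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $x_+=\max\{x,0\}$. The symbols $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

\subsection{Main Contributions}

Let $k\asymp\eps^{-d/\beta}$ be the number of basis functions needed to see a difference of size $\eps$ and smoothness $\beta$.

(1) We determine the minimax sample size up to a constant factor, jointly in $n$, $s$ and $\eps$ (Theorems \ref{thm:scan} and \ref{thm:lower}):
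\begin{equation}\label{eq:stat}
m\asymp\eps^{-2}\Big(\log n+\sqrt{k(\log n)/s}\Big).
\end{equation}
The optimal test uses neither $s$ nor $p$, and the converse holds even if both are given.

(2) We construct a polynomial-time test (Theorem \ref{thm:poly}) that succeeds if
\begin{equation}\label{eq:poly}
m\ge C\eps^{-2}\Big(\log n+\min\Big\{\sqrt{k\log n},\ \frac{\sqrt{nk}}{s}\log n\Big\}\Big).
\end{equation}

(3) We prove that the planted clique conjecture makes the exponent in \eqref{eq:poly} optimal among all polynomial-time tests, whenever $s^2$ is polynomially smaller than $n$, $k$ and $\eps^{-2}\sqrt k$ (Theorem \ref{thm:pc}). This holds for every $\beta$ and $d$. Efficient tests then need $\sqrt s$ times the minimax sample size, up to a factor $n^{o(1)}$, even for smooth densities on an interval.

(4) For $\beta\ge d/2$, we prove optimality of the exponent in \eqref{eq:poly} for all polynomially growing $s$, under a bipartite planted clique conjecture of Brennan and Bresler (Theorem \ref{thm:bpc}).

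Results (1) and (2) are unconditional and nonasymptotic. Results (3) and (4) are reductions, and are conditional on the stated conjectures.

\subsection{Related Work}

Universal outlier testing on a finite alphabet was developed in \cite{Li}. Later work on discrete \cite{Geiger} and continuous \cite{ZZ1,ZZ2} observations studies error exponents for a fixed pair $(p,q)$. Large alphabets are considered in \cite{Acharya}. Kumar, Pote and Scarlett \cite{Kumar} cluster discrete distributions when the test may choose adaptively which one to sample. Such a test can learn $q$ by sampling one anomalous source at length, which is impossible in our model.

For one or two samples, the minimax sample size is $\eps^{-2-d/(2\beta)}$ \cite{IS}. Tuned MMD tests attain it \cite{LiYuan,Schrab}, even in near-linear time \cite{Choi}, so that problem has no computational gap. Selection of channels carrying unrelated smooth signals in white noise \cite{IStep} is the analogue of our case $s=1$.

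The form of \eqref{eq:stat} agrees with the tradeoff between labeled and unlabeled samples in likelihood-free testing \cite{GP}, and with the recovery threshold for two Gaussian clusters \cite{Ndaoud}. For many Gaussian clusters, a gap against low-degree polynomials is proved in \cite{Even}. To our knowledge, neither the minimax rate nor a computational lower bound was known for the model of \cite{Zou}.

Planted clique was brought into minimax theory by Berthet and Rigollet \cite{BR}. We use several established devices: conversion of edges into Gaussians and cloning \cite{MW,BBH18}, planting of the diagonal \cite{BBH19}, and rotation by a design matrix \cite{BB20}. Theorem \ref{thm:bpc} adapts the last of these. Reductions between spiked means and spiked covariances appear in \cite{BB19,BH}, for fully observed Gaussian vectors. In Theorem \ref{thm:pc}, by contrast, a sequence may visit only a vanishing fraction of the $k$ cells of the sample space. We encode the clique in the correlations between samples that happen to fall in the same cell.

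\subsection{Organization of the Paper}

Section \ref{sec:model} formulates the problem. Section \ref{sec:test} gives the tests and their guarantees, and Section \ref{sec:converse} gives the converse results. Section \ref{sec:num} evaluates the resulting exponents, and Section \ref{sec:conc} concludes. Proofs are in the appendices.

\section{Problem Statement}\label{sec:model}

We observe independent sequences $Y_i=(y_{i1},\dots,y_{im})$, $1\le i\le n$, with values in $[0,1)^d$, where $n\ge3$. There is an unknown set $\cI$ of size $s<n/2$. The samples of $Y_i$ are i.i.d.\ with density $q$ if $i\in\cI$, and with density $p$ otherwise. A test outputs a set $\hat\cI$, and $P_e=P(\hat\cI\ne\cI)$. Unless stated otherwise, $s\ge1$.

Let $\|f\|_{H^\beta}^2=\sum_{\omega\in\mathbb Z^d}|\omega|^{2\beta}|\hat f(\omega)|^2$ be the periodic Sobolev seminorm. Fix $\beta,R>0$ and $B\ge2$, and define
\[
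\cP(\eps)=\{(p,q):\ p,q\le B,\ \ \|q-p\|_{H^\beta}\le R,\ \ \|q-p\|_2\ge\eps\}.
\]
Only the difference of the densities is required to be smooth. Constants may depend on $d,\beta,R,B$, and $\eps$ is assumed to be below a small constant $\eps_0\le1$.

\begin{definition}
A test is \emph{reliable} if $P_e\le1/4$ for every $(p,q)\in\cP(\eps)$ and every $\cI$ of size $s$. The least $m$ for which a reliable test exists is denoted by $m^*(n,s,\eps)$.
\end{definition}

A test is \emph{polynomial-time} if it runs in time polynomial in $nm$. Algorithms may be randomized. As is customary for reductions with continuous data, real arithmetic, elementary functions, and uniform and Gaussian sampling have unit cost.

\section{Test and Performance Guarantee}\label{sec:test}

Let $\phi_1,\phi_2,\dots$ be the nonconstant real orthonormal trigonometric functions, ordered by the norm of their frequency. Set
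\[
\Phi_k=(\phi_1,\dots,\phi_k)^T,\qquad \Delta_k=\mE_q\Phi_k-\mE_p\Phi_k,\qquad D_k=|\Delta_k|.
\]
Thus $D_k$ is the MMD between $p$ and $q$ for the kernel $\langle\Phi_k(x),\Phi_k(y)\rangle$. The frequency of $\phi_j$ has norm at least $cj^{1/d}$, so on $\cP(\eps)$ we have $D_k^2\ge\eps^2-Ck^{-2\beta/d}$. Hence
\begin{equation}\label{eq:bias}
D_k\ge\eps/2\qquad\text{for all }k\ge k_*:=\lceil C\eps^{-d/\beta}\rceil.
\end{equation}

Each nonzero $w\in\mathbb R^k$ defines a \emph{witness} $f=\langle w,\Phi_k\rangle/|w|$. It has $\|f\|_2=1$, and hence variance at most $B$ under both $p$ and $q$. Our tests propose witnesses, validate them, and classify with one that passes. Learning a witness on held-out data is familiar from two-sample testing \cite{Kubler}.

The inputs are $B$, an error level $\delta\in(0,1)$, and a finite set $\cK$ of values of $k$. Put
\[
L=\log(n|\cK|),\quad m_0=\lfloor m/3\rfloor,\quad r_0=\lceil8\log(24|\cK|n^2/\delta)\rceil,\quad \tau=\sqrt{8Br_0/m_0}.
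\]
Split each sequence into three parts of length $m_0$. The \emph{score} of a witness $f$ on a part is the median of the averages of $f$ over $r_0$ disjoint groups of $\lfloor m_0/r_0\rfloor$ samples.

\begin{enumerate}
\item From the first parts, form lists $\cF_\ell$ of at most $2|\cK|n^\ell$ witnesses, for $1\le\ell\le n/2$. The lists are specified below, and zero vectors are discarded.
\item Compute the $n$ scores of each witness on the second parts. A witness in $\cF_\ell$ \emph{passes} if its $\ell$-th largest score exceeds its $\ell$-th smallest score by more than $6\tau$. If none passes, output $\emptyset$.
\item Take the first witness that passes, and sort its scores on the third parts. Cut at the largest gap and output the smaller side.
\end{enumerate}

\subsection{Scan Test}

Let $X_i$ be the average of $\Phi_k$ over the first part of $Y_i$. For a set $T$ of indices, define
\begin{equation}\label{eq:w}
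w_T=\frac1{|T|}\sum_{i\in T}X_i-\frac1{n-|T|}\sum_{i\notin T}X_i.
\end{equation}
This gives the empirical MMD witness between the sequences in $T$ and the rest. The \emph{scan test} puts it in $\cF_{|T|}$, for every $k\in\cK$ and every $T$ with $1\le|T|\le n/2$.

\begin{theorem}\label{thm:scan}
There is $C=C(B,\delta)$ such that, for any densities $p,q\le B$, the scan test has $P_e\le\delta$ if some $k\in\cK$ satisfies
\[
mD_k^2\ge C\big(L+\sqrt{kL/s}\big).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:scan}.
\end{proof}

\subsection{Polynomial-Time Test}

The \emph{efficient test} uses only the list $\cF_1$. For each $k\in\cK$ and each index $i$, it includes two witnesses. The first comes from $w_{\{i\}}$, which compares $Y_i$ with the other sequences as in \cite{Zou}.

The second comes from power iteration with fresh samples, a device also used in \cite{FPV}. Let $J=\lceil\log_2n\rceil$, and split each first part into $2J+1$ batches of length $m_1=\lfloor m_0/(2J+1)\rfloor$. (If $m_1=0$, omit this witness.) Let $W_t$ be the $n\times k$ matrix whose rows are $\sqrt{m_1/B}$ times the averages of $\Phi_k$ over the $t$-th batches. Put $A_t=\Pi W_t$, where $\Pi=I-\one\one^T/n$. Starting from the coordinate vector $x_0=e_i\in\mathbb R^n$, set
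\begin{equation}\label{eq:power}
x_t=A_t^Tx_{t-1}\quad(t\text{ odd}),\qquad x_t=A_tx_{t-1}\quad(t\text{ even}),
\end{equation}
and use the witness of $x_{2J+1}\in\mathbb R^k$. The running time is polynomial in $n$, $m$ and $\max\cK$.

\begin{theorem}\label{thm:poly}
There is $C=C(B,\delta)$ such that, for any densities $p,q\le B$, the efficient test has $P_e\le\delta$ if some $k\in\cK$ satisfies
\[
mD_k^2\ge C\Big(L+\min\big\{\sqrt{kL},\ L\sqrt{nk}/s\big\}\Big).
\]
The witnesses $w_{\{i\}}$ alone give the bound with the first term of the minimum.
\end{theorem}
\begin{proof}
See Appendix \ref{app:poly}.
\end{proof}

If $s=0$ and $m_0\ge r_0$, both tests output $\emptyset$ with probability at least $1-\delta$; see Lemma \ref{lem:valid}.

\begin{corollary}[Adaptation]\label{cor:adapt}
With $\cK=\{k_*\}$, the two tests attain \eqref{eq:stat} and \eqref{eq:poly} on $\cP(\eps)$, respectively, without knowing $s$. With $\cK=\{2^j:1\le 2^j\le2nm^2\}$, they need none of $s,\beta,R,\eps$, and attain the same bounds with $\log n$ replaced by $\log n+\log\log m$.
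\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:bias}. Either sufficient condition implies $k_*\le nm^2$. Hence the second choice of $\cK$ contains an element of $[k_*,2k_*]$, and it has $L\le C(\log n+\log\log m)$.
\end{proof}

\subsection{Example with Sparse Anomalous Samples}

Consider the example $q=(1-\varrho_n)p+\varrho_n\tilde q$ of \cite{Zou}, with fixed distinct densities $p,\tilde q\le B$. For a suitable fixed power of two $k$, we have $D_k\ge c\varrho_n$. Thus the adaptive efficient test succeeds if $m\ge C\varrho_n^{-2}(\log n+\log\log m)$, where $C$ depends on $p$ and $\tilde q$. The sufficient condition in \cite{Zou} has order $\varrho_n^{-4}\log n$.

\section{Necessary Conditions and Optimality}\label{sec:converse}

We first allow arbitrary tests, and then restrict the running time.

\subsection{Arbitrary Tests}

\begin{theorem}\label{thm:lower}
For all $1\le s<n/2$, every reliable test requires
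\[
m\ge c\Big(\eps^{-2}\log n+\eps^{-2-d/(2\beta)}\sqrt{(\log n)/s}\Big).
\]
This remains true if $s$ is known and $p$ is known to be uniform.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\subsection{Polynomial-Time Tests}

Fix $a\in(0,1)$ and $b>0$, and let $n\to\infty$ with
\[
s=\lfloor n^a\rfloor,\qquad \eps=n^{-b},\qquad m=\lfloor n^E\rfloor.
\]
Then $k_*\asymp n^\kappa$ with $\kappa=bd/\beta$. The exponents of \eqref{eq:stat} and \eqref{eq:poly} are
\[
\Es=2b+\tfrac12(\kappa-a)_+,\qquad \Ep=2b+\Big(\tfrac\kappa2-(a-\tfrac12)_+\Big)_+.
\]
Since $(a-\frac12)_+<\frac a2$, we have $\Ep>\Es$ whenever $\Ep>2b$.

An algorithm \emph{distinguishes} two sequences of distributions if its two error probabilities eventually sum to at most $1/3$. The following conjectures concern sequences of sizes tending to infinity, and any fixed $\zeta>0$.

\begin{conjecture}[Planted clique; see \cite{BR,BBH18}]\label{con:pc}
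If $K\le N^{1/2-\zeta}$, no polynomial-time algorithm distinguishes the random graph $G(N,1/2)$ from the same graph with a clique planted on $K$ uniformly chosen vertices.
\end{conjecture}

\begin{conjecture}[Partitioned bipartite planted clique \cite{BB20}]\label{con:bpc}
Consider a random bipartite graph with edge probability $1/2$ and polynomially related side sizes $N$ and $N'$. The left side is divided into $K$ equal blocks. Plant a biclique on one uniform vertex from each block and $K'$ uniform right vertices. If $K\le N^{1/2-\zeta}$ and $K'\le (N')^{1/2-\zeta}$, no polynomial-time algorithm distinguishes the planted graph from the unplanted one.
\end{conjecture}

\begin{theorem}\label{thm:pc}
Assume Conjecture \ref{con:pc}. Let $\beta$ and $d$ be arbitrary, and suppose that
\[
2a<\min\{1,\ \kappa,\ 2b+\kappa/2\}.
\]
If $E<\Ep=2b+\kappa/2$, then no polynomial-time test is reliable for all large $n$. This remains true if $s$ is known and $p$ is known to be uniform.
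\end{theorem}
\begin{proof}
See Appendix \ref{app:pc}. We turn a graph into $n$ sequences, so that the clique vertices receive i.i.d.\ samples from a common random smooth density. The reduction never learns this density.
\end{proof}

In this range $\Ep-\Es=a/2$, so the whole gain $\sqrt s$ is lost. Comparing single sequences with the rest is optimal among polynomial-time tests, up to a factor $n^{o(1)}$.

\begin{theorem}\label{thm:bpc}
Assume Conjecture \ref{con:bpc}. Let $a\in(0,1)$ and $b>0$, and suppose that $\beta\ge d/2$ or $\kappa<\Ep$. If $E<\Ep$, then no polynomial-time test is reliable for all large $n$, even if $s$ is known.
\end{theorem}
\begin{proof}
See Appendix \ref{app:bpc}.
\end{proof}

We now put the sufficient and necessary conditions together.

\begin{theorem}[Optimality]\label{thm:opt}
For all $1\le s<n/2$ and $\eps\le\eps_0$,
\[
m^*(n,s,\eps)\asymp\eps^{-2}\log n+\eps^{-2-d/(2\beta)}\sqrt{(\log n)/s}.
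\]
Under the hypotheses of Theorem \ref{thm:pc} or Theorem \ref{thm:bpc}, the infimum of the exponents $E$ that admit a reliable polynomial-time test is $\Ep$.
\end{theorem}
\begin{proof}
Compare Corollary \ref{cor:adapt}, at $\delta=1/4$, with Theorems \ref{thm:lower}--\ref{thm:bpc}.
\end{proof}

\section{Numerical Examples}\label{sec:num}

The table evaluates the exponents of Theorem \ref{thm:opt} from their formulas. In the first four rows, adding anomalous sequences always lowers the statistical exponent, but lowers the computational exponent only beyond $s=\sqrt n$. In the last row, each sequence has far fewer samples than there are relevant basis functions.
\begin{center}
\begin{tabular}{cccc|cc|c}
$d$&$\beta$&$b$&$a$&$\Es$&$\Ep$&Converse for $\Ep$\\\hline
1&1&1&0.2&2.4&2.5&Theorem \ref{thm:pc}\\
1&1&1&0.4&2.3&2.5&Theorem \ref{thm:pc}\\
1&1&1&0.6&2.2&2.4&Theorem \ref{thm:bpc}\\
1&1&1&0.8&2.1&2.2&Theorem \ref{thm:bpc}\\
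8&1&0.25&0.4&1.3&1.5&Theorem \ref{thm:pc}
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}

We have determined the minimax sample size for identifying anomalous sequences over Sobolev classes. Under planted clique conjectures, we have also shown that low complexity has a polynomial price, and found its exponent. Two questions remain open. One is whether $\Ep$ is optimal for $\beta<d/2$ outside the ranges of Theorems \ref{thm:pc} and \ref{thm:bpc}. The other is whether Conjecture \ref{con:pc} alone implies the conclusion of Theorem \ref{thm:bpc}.

\vspace{0.3in}
\appendix
\noindent{\Large\textbf{Appendix}}

\section{Proof of Theorem \ref{thm:scan}}\label{app:scan}

We first show that it is enough to propose one good witness.

\begin{lemma}\label{lem:valid}
Let $m_0\ge r_0$. Suppose either that $s=0$, or that with probability at least $1-\delta/2$ there are $\ell\le s$ and $f^*\in\cF_\ell$ with $|\langle f^*,q-p\rangle|>8\tau$. Then $P_e\le\delta$.
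\end{lemma}
\begin{proof}
Call a score \emph{bad} if it differs by more than $\tau$ from the mean of the witness under the density of that sequence. Each group has at least $m_0/(2r_0)$ samples. By Chebyshev's inequality, a group average errs by more than $\tau$ with probability at most $1/4$. By Hoeffding's inequality, a score is bad with probability at most
\[
\pi_0:=e^{-r_0/8}\le\delta/(24|\cK|n^2).
\]

Condition on the first parts. The sequences are independent, so the probability that some witness in some $\cF_\ell$ has $\ell$ or more bad scores in Step 2 is at most
\[
\sum_{\ell\ge1}2|\cK|n^\ell(n\pi_0)^\ell\le4|\cK|n^2\pi_0\le\delta/6.
\]
Outside this event, a passing $f\in\cF_\ell$ has a good score among its $\ell$ largest, and another among its $\ell$ smallest. The corresponding means differ by more than $4\tau$. Thus $s\ge1$ and $|\langle f,q-p\rangle|>4\tau$. This settles the case $s=0$.

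If $f^*$ exists, all its scores are good except with probability $n\pi_0\le\delta/6$. It then passes, because there are at least $\ell$ sequences of each kind.

The selected witness is independent of the third parts. Except with probability $\delta/6$, all its scores in Step 3 are good. Scores of the same kind then differ by at most $2\tau$, while the two kinds are separated by more than $2\tau$. The largest gap separates the two kinds, and the smaller side is $\cI$.
\end{proof}

Write $\Delta=\Delta_k$ and $D=D_k$. Since $D^2\le\int(p^2+q^2)\le2B$, the condition $mD^2\ge CL$ with $C$ large gives $m_0\ge r_0$. Also, $\tau^2=O(L/m)$.

Fix $T\subseteq\cI$ with $|T|=\ell\ge1$. The covariance of $\Phi_k$ is at most $BI$ under both densities. From \eqref{eq:w},
\[
\mE w_T=\frac{n-s}{n-\ell}\Delta,\qquad \frac12\le\frac{n-s}{n-\ell}\le1,\qquad \mathrm{Cov}(w_T)\preceq\frac{2B}{\ell m_0}I.
\]
By Chebyshev's inequality, $\langle w_T,\Delta\rangle\ge D^2/4$ except with probability $32B/(\ell m_0D^2)\le\delta/4$. By Markov's inequality, $|w_T|^2\le(4/\delta)(D^2+2Bk/(\ell m_0))$ except with probability $\delta/4$. When both bounds hold, the witness $f$ of $w_T$ satisfies
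\[
\langle f,q-p\rangle^2=\frac{\langle w_T,\Delta\rangle^2}{|w_T|^2}\ge c\min\Big\{D^2,\frac{\ell mD^4}{k}\Big\}.
\]
This exceeds $64\tau^2$ if
\begin{equation}\label{eq:level}
mD^2\ge C\big(L+\sqrt{kL/\ell}\big).
\end{equation}
Take $T=\cI$ and apply Lemma \ref{lem:valid}. \qed

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

Condition \eqref{eq:level} with $\ell=1$ gives the first term of the minimum. It also proves the whole theorem when $k<L$. We may therefore assume $k\ge L$ and $mD^2\ge CL(1+\sqrt{nk}/s)$.

Let $u$ be the indicator vector of $\cI$, and let $\alpha=s/n$. Put $z_t=\Pi u/|\Pi u|$ for even $t$, and $z_t=\Delta/D$ for odd $t$. Then
\[
A_t=\sigma z_0z_1^T+\Pi Z_t,\qquad \sigma^2=s(1-\alpha)m_1D^2/B.
\]
The matrices $Z_t$ are independent, and each has independent centered rows with covariance at most $I$. Since $m_1\ge cm/L$,
\begin{equation}\label{eq:sigma}
\sigma^2\ge C'(s+\sqrt{nk}),
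\end{equation}
where $C'\ge2$ can be made as large as we wish by increasing $C$.

Start \eqref{eq:power} at an index $i\in\cI$. For fixed $x$, the vectors $Z_t^T\Pi x$ and $\Pi Z_tx$ are centered with covariance at most $|x|^2I$. Hence
\[
\mE[x_t\mid x_{t-1}]=\sigma\langle z_{t-1},x_{t-1}\rangle z_t,\qquad \mathrm{Cov}(x_t\mid x_{t-1})\preceq|x_{t-1}|^2I.
\]
Define
\[
\bar x_t=\frac{x_t}{\sigma^t\langle z_0,x_0\rangle},\qquad U_t=\mE\langle z_t,\bar x_t\rangle^2,\qquad V_t=\mE|\bar x_t|^2.
\]
Then $\mE\langle z_t,\bar x_t\rangle=1$, $U_0=1$, $V_0=s/(1-\alpha)\le2s$, and
\[
U_t\le U_{t-1}+V_{t-1}/\sigma^2,\qquad V_t\le U_{t-1}+d_tV_{t-1}/\sigma^2,
\]
where $d_t=k$ for odd $t$ and $d_t=n$ for even $t$.

We show by induction that $U_t\le2$ for $t\le2J+1$. Suppose this holds before time $t$. Since $nk/\sigma^4\le1/2$, we have $V_{2j}\le2+2n/\sigma^2+V_{2j-2}/2$ for $2\le 2j\le t$. Thus, for all indices up to $t$,
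\begin{equation}\label{eq:V}
V_{2j}\le4+\frac{4n}{\sigma^2}+2^{1-j}s,\qquad V_{2j+1}\le4+\frac{4k}{\sigma^2}+2^{1-j}\frac{sk}{\sigma^2}.
\end{equation}
Summing these bounds gives
\[
U_t-1\le(J+1)\Big(\frac8{\sigma^2}+\frac{4(n+k)}{\sigma^4}\Big)+\frac{4s}{\sigma^2}+\frac{4sk}{\sigma^4}\le\frac{72}{C'}.
\]
The last step uses \eqref{eq:sigma} and $J+1\le4\log n\le4\min\{n,k\}$. Choose $C'$ so that $72/C'\le\delta/16$. This closes the induction.

Now take $t=2J+1$. Chebyshev's inequality gives $\langle z_t,\bar x_t\rangle\ge1/2$ except with probability $\delta/4$. Since $2^{1-J}s\le1$, \eqref{eq:V} and Markov's inequality give $|\bar x_t|^2\le(4/\delta)(4+5k/\sigma^2)$ except with probability $\delta/4$. When both hold, the witness $f$ of $x_t$ satisfies
\[
m\langle f,q-p\rangle^2\ge c\min\{mD^2,\ mD^2\sigma^2/k\}\ge cCL,
\]
because $mD^2\sigma^2/k\ge CL(\sqrt{nk}/s)\sqrt{nk}/k\ge CL$. For $C$ large, Lemma \ref{lem:valid} applies. \qed

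\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

All three converse proofs use the classical family of perturbed uniform densities. Fix a nonzero infinitely differentiable function $\psi$, given piecewise by elementary functions and compactly supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Let $c_\psi=\|\psi\|_2^2$. Divide the cube into $k=h^d$ equal cells, and let $\psi_j$ be $\psi$ with its argument rescaled to cell $j$. For $\theta\in[-1,1]^k$, define
\[
f_\theta=1+\sum_{j=1}^k\theta_j\psi_j.
\]
These are densities bounded by $2$, and
\begin{equation}\label{eq:dist}
\|f_\theta-f_{\theta'}\|_2^2=c_\psi|\theta-\theta'|^2/k.
\end{equation}
Moreover, $\|f_\theta-f_{\theta'}\|_{H^\beta}\le C_\psi h^\beta\|f_\theta-f_{\theta'}\|_2$. For integer $\beta$, this follows by differentiating, as the supports are disjoint. For other $\beta$, apply H\"older's inequality to the Fourier series between the orders $0$ and $\lceil\beta\rceil$.

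From now on $h=\lfloor(R/(2C_\psi\eps))^{1/\beta}\rfloor$. Then $k\asymp\eps^{-d/\beta}$, and
\begin{equation}\label{eq:member}
\eps\le\|f_\theta-f_{\theta'}\|_2\le2\eps\quad\Longrightarrow\quad(f_\theta,f_{\theta'})\in\cP(\eps).
\end{equation}

Let $p=1$ and $q=f_\theta$, where $\theta=\eps c_\psi^{-1/2}\xi$ and $\xi$ is uniform on $\{-1,1\}^k$. For $s\le i\le n$, let $P_i$ be the law of the data, averaged over $\xi$, when $\cI=\{1,\dots,s-1,i\}$. Let $P_0$ be the corresponding law when $\cI=\{1,\dots,s-1\}$.

We bound $\mathrm{KL}(P_i\|P_0)$ by the chain rule, revealing the samples of $Y_i$ last. The other sequences have the same joint law under both measures. Before a given sample of $Y_i$, we have seen a collection $\mathcal D$ of at most $sm$ samples from $q$. The conditional density of the next sample under $P_i$ is $f_{\mE[\theta|\mathcal D]}$. Its divergence from the uniform density is at most its $\chi^2$ divergence, which equals $\eps^2|\mE[\xi|\mathcal D]|^2/k$.

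By Pinsker's inequality and independence of the coordinates of $\xi$,
\[
\mE\big|\mE[\xi|\mathcal D]\big|^2\le2\sum_jI(\xi_j;\mathcal D)\le2I(\xi;\mathcal D)\le2sm\,\mE\,\mathrm{KL}(q\|1)\le2sm\eps^2.
\]
The left side is also at most $k$. Therefore
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_i\|P_0)\le m\eps^2\min\{1,\ 2sm\eps^2/k\}.
\end{equation}

There are $M=n-s+1\ge\max\{3,\sqrt n\}$ hypotheses $P_i$. If a test is reliable, Fano's inequality shows that the right side of \eqref{eq:KL} is at least $\frac34\log M-\log2\ge\frac1{20}\log n$. Hence $m\eps^2\ge(\log n)/20$ and $m\eps^2\ge\sqrt{k(\log n)/(40s)}$. \qed

\section{Proof of Theorem \ref{thm:pc}}\label{app:pc}

We first recall three standard operations \cite{MW,BBH18,BB20}. Put $\mu=1/\log n$.

\begin{lemma}\label{lem:tools}
The following randomized maps run in polynomial time. Maps (ii) and (iii) do not depend on the unknown mean $v$.
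\begin{enumerate}
\item[(i)] A map that sends a fair bit to $\cN(0,1)$ and the bit $1$ to $\cN(\mu,1)$, each within $n^{-\omega(1)}$ in total variation.
\item[(ii)] A map that sends $\cN(v,1)$ to $r$ independent copies of $\cN(v/\sqrt r,1)$.
\item[(iii)] For a known matrix $H$ with $\|H\|<1$, a map that sends $\cN(v,I)$ to $\cN(Hv,I)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Draw $x\sim\cN(0,1)$ and a bit with mean $\min\{1,\frac12e^{\mu x-\mu^2/2}\}$. Repeat until this bit equals the input, for at most $n$ rounds, and output $x$. The minimum is active only if $x>(\log2)\log n$, which has probability $n^{-\omega(1)}$ under both Gaussians. Up to this error, the drawn bit is fair, and $x$ has law $\cN(\mu,1)$ given that the bit is $1$.

(ii) On input $W$, output $W/\sqrt r+Z_l-\bar Z$ for $1\le l\le r$, where the $Z_l$ are independent standard Gaussians with average $\bar Z$.

(iii) Add to $HW$ an independent $\cN(0,I-HH^T)$ vector.
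\end{proof}

We also use two published inequalities. First, for fixed $d_1\times d_2$ matrices $A_l$ and independent standard Gaussians $Z_l$ \cite{Tropp},
\begin{equation}\label{eq:tropp}
P\Big(\Big\|\sum_lZ_lA_l\Big\|\ge x\Big)\le(d_1+d_2)e^{-x^2/(2V)},
\end{equation}
where $V=\max\{\|\sum_lA_lA_l^T\|,\|\sum_lA_l^TA_l\|\}$. Second, if $\Sigma\preceq\Sigma'$, then $\cN(0,\Sigma)$ gives every symmetric convex set at least as much mass as $\cN(0,\Sigma')$ does \cite{Anderson}.

Gaussians are turned into samples by the following \emph{sign rule}. Given a cell $j$ and a real number $G$, draw a point of cell $j$ with density $k(1+\mathrm{sign}(G)\psi_j)$. Rejection sampling does this in $n$ rounds with error $2^{-n}$. If $j$ is uniform and $\mE[\mathrm{sign}(G)\mid j]=\theta_j$, the point has density $f_\theta$. For $Z\sim\cN(0,1)$, define $g(x)=\mE\,\mathrm{sign}(x+Z)$. Then
\begin{equation}\label{eq:g}
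|g(x)|\le\sqrt{2/\pi}\,|x|,\qquad g(x)/x\to\sqrt{2/\pi}\quad\text{as }x\to0.
\end{equation}

\paragraph{Parameters.}
Suppose that a reliable polynomial-time test exists with $E<2b+\kappa/2$. A test may discard samples, so we can increase $E$ and assume $E>\max\{2a,\kappa/2\}$. Put $\eta=2b+\kappa/2-E$, so that $0<\eta<2b$. Choose $\nu$ with $2a<\nu<\min\{1,\kappa,E\}$, and set
\[
N_0=\lfloor n^\nu\rfloor,\qquad N=3N_0,\qquad\gamma=2\pi\eps^2/c_\psi.
\]
For large $n$,
\begin{equation}\label{eq:par}
s^2=o(N),\qquad N\le\min\{n,k,m\},\qquad k\le m^2,\qquad\gamma m/\sqrt k=O(n^{-\eta}).
\end{equation}
Fix an integer $r\ge1$ with $(r+1)\eta>\nu+E$. The input is a graph on $N_0$ vertices that may contain a planted clique of size $s$. Conjecture \ref{con:pc} applies because $2a<\nu$. Steps 1--5 describe the reduction and analyze it in the planted case.

\paragraph{Step 1: Gaussian copies of the graph.}
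Add $2N_0$ vertices, with independent fair edges to all other vertices. Draw $S\sim\mathrm{Bin}(N,1/2)$, which is at least $N_0$ with probability $1-o(1)$. Put loops on the original vertices and on $S-N_0$ new ones. Relabel the vertices uniformly, and let $u\in\{0,1\}^N$ indicate the clique.

Given $u$, the edges outside the clique are independent fair bits. Independently of them, the set of loops is a uniform superset of the clique of size $S$. If the loops outside the clique were independent fair bits, the same description would hold with size $s+\mathrm{Bin}(N-s,1/2)$. The two sizes are within $O(s/\sqrt N)=o(1)$ in total variation, since $\mathrm{Bin}(N-s,1/2)$ is unimodal with largest mass $O(N^{-1/2})$.

Apply Lemma \ref{lem:tools}(i) on and above the diagonal, and split each result into $2r$ copies by (ii). Within $o(1)$ in total variation, we obtain $N\times N$ matrices
\[
M^{(l)}=\mu'uu^T+Z^{(l)},\qquad 0\le l<r,\qquad\mu'=\mu/\sqrt{2r},
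\]
where all entries of all $Z^{(l)}$ are independent standard Gaussians.

\paragraph{Step 2: Cells.}
For $1\le i\le N$ and $1\le t\le m$, choose an independent uniform cell $c_{it}$. Write $(i,t)\sim(i',t')$ if the two pairs are distinct and $c_{it}=c_{i't'}$. Define the symmetric $Nm\times Nm$ matrix
\[
\Gamma_{(i,t),(i',t')}=\gamma u_iu_{i'}\,\one\{(i,t)\sim(i',t')\}.
\]
Our aim is to sample from $\cN(0,2I+\Gamma)$, although $u$ is unknown.

Let $\Lambda=\log^2n$. A binomial variable with mean $x$ exceeds $\Lambda(1+x)$ with probability $n^{-\omega(1)}$. Hence, with probability $1-o(1)$, the following all hold.
\begin{enumerate}
\item[(a)] Each cell holds at most $\Lambda(1+m/k)$ pairs from any one sequence, at most $\Lambda(1+sm/k)$ pairs from the clique, and at most $\Lambda(1+Nm/k)$ pairs in total.
\item[(b)] For all $i,i'$, at most $2\Lambda(1+m\min\{1,m/k\})$ indices $t'$ satisfy $(i',t')\sim(i,t)$ for some $t$.
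\end{enumerate}
For $i'\ne i$, the count in (b) is dominated by $\mathrm{Bin}(m,\min\{1,m/k\})$. For $i'=i$, it is at most twice the number of indices that repeat an earlier cell, and that number is dominated by the same binomial.

Condition on $u$ and on cells satisfying (a) and (b). Bounding $\|\Gamma\|$ by its largest row sum and using \eqref{eq:par}, we get
\begin{equation}\label{eq:Gamma}
\|\Gamma\|\le\gamma\Lambda(1+sm/k)\le n^{-\eta/2}
\end{equation}
for large $n$.

\paragraph{Step 3: Noisy multiplication by $\Gamma$.}
For a known $x\in\mathbb R^{Nm}$ and each $i$, form the $m\times N$ matrix
\[
H_i(x)_{t,i'}=\sum_{t':\,(i',t')\sim(i,t)}x_{i't'}.
\]
It does not involve $u$, and the $i$-th block of $\Gamma x$ is $\gamma H_i(x)(u_iu)$. Row $i$ of an unused matrix $M^{(l)}$ has law $\cN(\mu'u_iu,I)$. Suppose that
\begin{equation}\label{eq:normcheck}
\gamma\|H_i(x)\|<\mu'\qquad\text{for all }i.
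\end{equation}
Apply Lemma \ref{lem:tools}(iii) to each row $i$, with the matrix $\gamma H_i(x)/\mu'$. The result is exactly $\Gamma x+Z$, where $Z\sim\cN(0,I)$ is independent of everything used before.

We claim that \eqref{eq:normcheck} holds with probability $1-o(1)$ if $x$ is a centered Gaussian vector with covariance at most $CI$. Write
\[
H_i(x)=\sum_{i',t'}x_{i't'}A_{i't'},\qquad A_{i't'}=\one_{T(i',t')}e_{i'}^T,\qquad T(i',t')=\{t:(i,t)\sim(i',t')\}.
\]
The matrix $\sum A_{i't'}^TA_{i't'}$ is diagonal, with entries $\sum_{t'}|T(i',t')|$. By (a), (b) and $k\le m^2$, these are at most
\[
2\Lambda^2(1+m/k)(1+m\min\{1,m/k\})\le8\Lambda^2m^2/k.
\]
The matrix $\sum A_{i't'}A_{i't'}^T$ is symmetric with nonnegative entries. Its $t$-th row sum is at most the total number of pairs in cell $c_{it}$ times the number of pairs of sequence $i$ in that cell. By (a) and \eqref{eq:par}, this is at most
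\[
\Lambda^2(1+Nm/k)(1+m/k)\le4\Lambda^2m^2/k.
\]
Thus $V\le8\Lambda^2m^2/k$ in \eqref{eq:tropp}. Sublevel sets of $x\mapsto\|H_i(x)\|$ are symmetric and convex. Anderson's inequality and a union bound therefore give
\[
\max_i\|H_i(x)\|\le C(m/\sqrt k)\log^3n
\]
with probability $1-o(1)$. The claim follows from the last relation in \eqref{eq:par}.

\paragraph{Step 4: From means to covariances.}
The noise of Step 3 cannot be removed, so we make it part of the target covariance. The function
\[
F(z)=\Big(2+z-\frac1{1-z^2}\Big)^{1/2}
\]
is analytic near $0$, with $F(0)=1$. Let $F_r(z)=\sum_{l=0}^r\lambda_lz^l$ be its Taylor polynomial. Draw an independent $W\sim\cN(0,I_{Nm})$, and define
\[
x^{(r)}=\lambda_rW,\qquad x^{(l)}=\lambda_lW+\Gamma x^{(l+1)}+Z_l\quad(l=r-1,\dots,0),
\]
with independent standard Gaussian vectors $Z_l$.

Since $r$ is fixed, each $x^{(l)}$ is a centered Gaussian vector with covariance at most $CI$. So \eqref{eq:normcheck} holds for all of them with probability $1-o(1)$. Step 3, applied with $M^{(l)}$, simulates this recursion exactly up to the first failure of \eqref{eq:normcheck}. We can therefore sample $G=x^{(0)}$ within $o(1)$ in total variation.

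Unrolling the recursion gives $G=F_r(\Gamma)W+\sum_{l<r}\Gamma^lZ_l$, so $\mathrm{Cov}(G)=F_r(\Gamma)^2+\sum_{l<r}\Gamma^{2l}$. By the choice of $F$,
\[
F_r(z)^2+\sum_{l<r}z^{2l}=2+z+O(|z|^{r+1}).
\]
By \eqref{eq:Gamma}, the Frobenius distance from $\mathrm{Cov}(G)$ to $2I+\Gamma$ is $O(\sqrt{Nm}\,n^{-(r+1)\eta/2})=o(1)$. Both matrices have eigenvalues in $[1,3]$. The formula for the divergence between Gaussians and Pinsker's inequality show that $G$ is within $o(1)$ of $\cN(0,2I+\Gamma)$ in total variation.

\paragraph{Step 5: Samples.}
Generate $y_{it}$ from $(c_{it},G_{it})$ by the sign rule, and append $n-N$ uniform sequences.

Up to $o(1)$ in total variation, we may take $G\sim\cN(0,2I+\Gamma)$ given $u$ and the cells, and drop the conditioning on (a) and (b). The same joint law of $u$, the cells and $G$ is obtained by setting
\[
G_{it}=\begin{cases}\sqrt\gamma\,v_{c_{it}}+\sqrt{2-\gamma}\,\xi_{it},&u_i=1,\\ \sqrt2\,\xi_{it},&u_i=0.\end{cases}
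\]
Here $v_1,\dots,v_k$ and the $\xi_{it}$ are independent standard Gaussians, independent also of $u$ and the cells.

Given $u$ and $v$, all samples are now independent. They are uniform outside the clique. On the clique they have density $f_\theta$, where $\theta_j=g\big(v_j\sqrt{\gamma/(2-\gamma)}\big)$. By \eqref{eq:g}, $\theta_j^2\le\gamma v_j^2$ and $\mE\theta_j^2=(1+o(1))\gamma/\pi$. Since $k\to\infty$, Chebyshev's inequality and \eqref{eq:dist} give $\|f_\theta-1\|_2^2/\eps^2\to2$ in probability. By \eqref{eq:member}, $(1,f_\theta)\in\cP(\eps)$ with probability $1-o(1)$.

\paragraph{Step 6: The distinguisher.}
Run the test. Answer ``planted'' if its output corresponds to a clique of size $s$ in the input graph. Otherwise, or if an earlier step cannot be carried out, answer ``unplanted''. In the planted case, the test returns the clique with probability at least $3/4-o(1)$. In the unplanted case, a clique of size $s$ exists with probability $o(1)$. The procedure takes polynomial time, which contradicts Conjecture \ref{con:pc}. \qed

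\section{Proof of Theorem \ref{thm:bpc}}\label{app:bpc}

If $\Ep=2b$, the claim follows from Theorem \ref{thm:lower}. Otherwise $\Ep=2b+\kappa/2-(a-\frac12)_+>2b$. Since $\beta\ge d/2$ means $\kappa\le2b$, either hypothesis then gives $\kappa<\Ep$.

Suppose that a reliable polynomial-time test exists with $E<\Ep$. As before, we may assume $E>\kappa$. Let $a'=\min\{a,1/2\}$, and fix $\zeta>0$ with $2\zeta<\min\{\Ep-E,a',\kappa\}$. Apply Conjecture \ref{con:bpc} with
\[
K=\lfloor n^{a'-\zeta}\rfloor,\quad Q=\lfloor n/K\rfloor,\quad N=KQ,\quad N'=k,\quad K'=\lfloor\sqrt k\,n^{-\zeta}\rfloor.
\]
Let $x\in\{0,1\}^N$ and $v\in\{0,1\}^k$ indicate the two sides of the biclique. By Lemma \ref{lem:tools}, within $o(1)$ in total variation, the graph yields two matrices $(\mu/\sqrt2)xv^T+Z$ with independent standard Gaussian noises. In the unplanted case they are pure noise.

\paragraph{Step 1: Spreading the planted rows.}
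Let $\alpha=s/n$. Choose $n_l\in\{Q,Q+1\}$ and $s_l\in\{\lfloor s/K\rfloor,\lceil s/K\rceil\}$, for $1\le l\le K$, with sums $n$ and $s$. Let $T_l$ be a uniform subset of size $s_l$ of the cyclic group $\mathbb Z_{n_l}$. Let $H$ be the block diagonal $n\times N$ matrix whose $l$-th block has columns
\[
\one_{T_l+j}-\alpha\one,\qquad 1\le j\le Q.
\]
The vector $x$ has exactly one nonzero entry in each block. Hence $Hx=u-\alpha\one$, where $u$ indicates a set $\cI$ of size exactly $s$.

Each block is a submatrix of a circulant matrix. One eigenvalue of that matrix is $s_l-\alpha n_l$, of modulus at most $2$. The others are sums of nontrivial characters over $T_l$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, the real or imaginary part of such a sum exceeds $y$ in absolute value with probability at most $2e^{-y^2/(2s_l)}$. Thus $\|H\|<\sqrt{s/K}\log n$ with probability $1-o(1)$.

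Apply Lemma \ref{lem:tools}(iii) to every column, with $H/(\sqrt{s/K}\log n)$. We obtain two $n\times k$ matrices $X$ and $X'$ with independent standard Gaussian noises and common mean
\[
\lambda(u-\alpha\one)v^T,\qquad\lambda^2=\frac{K}{2s\log^4n}=n^{-(a-1/2)_+-\zeta+o(1)}.
\]

\paragraph{Step 2: Samples.}
Set $r=\lceil2m/k\rceil$ and $\rho^2=\pi\eps^2k/(c_\psi K')$. Since $E<\Ep-2\zeta$,
\[
r\rho^2=O(\eps^2m/K')=O(n^{E-2b-\kappa/2+\zeta})=o(\lambda^2).
\]
In particular, $\rho\to0$. By Lemma \ref{lem:tools}(ii) and (iii), each entry $X_{ij}$ yields $r$ independent variables with law $\cN(\rho(u_i-\alpha)v_j,1)$.

For each sample of sequence $i$, choose a uniform cell $j$, take an unused variable derived from $X_{ij}$, and apply the sign rule. Since $m/k$ grows polynomially, the Chernoff bound shows that with probability $1-o(1)$ no supply is exhausted. Within $o(1)$ in total variation, we obtain the model of Section \ref{sec:model} with anomalous set $\cI$ and
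\[
p=f_{g(-\alpha\rho)v},\qquad q=f_{g((1-\alpha)\rho)v}.
\]
By \eqref{eq:dist} and \eqref{eq:g},
\[
\|q-p\|_2^2=(1+o(1))\,c_\psi\frac2\pi\rho^2\frac{K'}k=(2+o(1))\eps^2.
\]
Hence $(p,q)\in\cP(\eps)$ for large $n$.

\paragraph{Step 3: The distinguisher.}
Run the test, and let $\hat u$ indicate its output. Answer ``unplanted'' if the output does not have size $s$ or an earlier step fails. Otherwise set $z=(\hat u-\alpha\one)/|\hat u-\alpha\one|$, and answer ``planted'' exactly when
\[
|(X')^Tz|^2>k+\sqrt k\log n.
\]

In the unplanted case, $X'$ is independent of $z$. The statistic is then $\chi^2_k$, and exceeds the threshold with probability $o(1)$.

In the planted case, $\hat u=u$ with probability at least $3/4-o(1)$. The statistic computed from the true $u$ is noncentral $\chi^2_k$, with noncentrality
\[
\lambda^2s(1-\alpha)K'=\sqrt k\,n^{a'-2\zeta+o(1)}.
\]
By Chebyshev's inequality, it exceeds the threshold with probability $1-o(1)$. The error probabilities sum to at most $1/4+o(1)$, which contradicts Conjecture \ref{con:bpc}. \qed

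\end{document}
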